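\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\QFT}{\mathrm{QFT}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\rank}{rank}

\title[Amortized Oracles for Quadratic Binary Optimization]{Oracles of Nearly Linear Amortized Size for Quadratic Binary Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cost of sequential calls to the oracle of a Quadratic Unconstrained Binary Optimization (QUBO) problem. For a dense problem with $n$ variables and precision $d$, the oracle of Nagy et al.\ on $O(n+\Lambda d)$ qubits has $\Theta(n^2d)$ gates and depth about $n^2/\Lambda$. We give an exact oracle, using measurements and classical feed-forward, that improves both bounds polynomially once it is called $\Lambda/n$ times. For $\Lambda=n^{1+b}$ with $0<b\le 1/2$ and any $\eta>0$, it uses $O(n^{3+\eta}d/\Lambda)$ quantum gates and depth $O(n^{3+\eta}/\Lambda^2+\log d)$ per call, with all state preparation included. For $b>1/2$, it uses $O(n^{1+1/(4b)+\eta}d)$ gates and depth $O(\log n+\log d)$ per call.

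We also prove lower bounds, which hold already for maximum graph cuts. For $d=n^{o(1)}$, they show that our depth exponent is optimal for every $b$, and that our size exponent is optimal for $b\le1/2$ and in the limit $b\to\infty$. Without measurements, every call requires $\Omega(n^2/\log n)$ gates, however many ancillas are available.
\end{abstract}

\maketitle

\section{Introduction}

Grover-type optimization methods keep a threshold, search for a configuration whose value exceeds it, and then raise the threshold \cite{DH,GWG}. The search can be the randomized one of Boyer et al.\ \cite{BBHT} or the fixed-point one of Yoder et al.\ \cite{YLC}. In both cases, the algorithm evaluates one objective function many times in sequence, and these evaluations dominate its cost.

In a QUBO problem the objective is a quadratic polynomial in $n$ boolean variables. Suppose that it has $m$ terms and that its values have $d$ bits. Gilliam et al.\ \cite{GWG} evaluate it with controlled rotations, and Sanders et al.\ \cite{Sanders} do so with adders. Nagy, Park, Zhang, Acharya, and Khan \cite{Nagy} reduce the number of rotations in \cite{GWG} by a constant factor and trade ancillas for depth. For $1\le\Lambda\le m$, their oracle has $O(n+\Lambda d)$ qubits and, Fourier transforms aside, depth $O(\frac m\Lambda\log n+\log d)$. All of these circuits spend at least one gate on every term in every call. On dense instances their size is thus at least quadratic in $n$, and the oracle of \cite{Nagy} reaches logarithmic depth only with quadratically many ancillas.

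In this paper we show that ancillas also reduce the size, provided that they stay in use from one call to the next. We prepare about $\Lambda/n$ copies of a resource state at once, by fast matrix multiplication. Each call then consumes a few copies, using nearly linearly many gates. Ignoring the dependence on $d$ and factors $n^\eta$, the size per call is $n^3/\Lambda$ for $n<\Lambda\le n^{3/2}$. It is $n^{5/4}$ for $\Lambda=n^2$, and it approaches $n$ for larger polynomial $\Lambda$. Logarithmic depth is reached at $\Lambda=n^{3/2+\eta}$. The precise statement is Theorem~\ref{thm:main}. In the other direction, Theorem~\ref{thm:tradeoff} shows that any implementation on $W\le n^2/200$ qubits needs size $\Omega(n^3/(W\log^2n))$ per call on some instance. In particular, $3/2$ is the exact exponent of the number of qubits needed for a maximum cut oracle of polylogarithmic amortized depth.

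Our oracle measures qubits, and a classical computer determines the resulting corrections by matrix--vector products. Some such departure from \cite{Nagy} is necessary for a polynomial improvement in size: by Theorem~\ref{thm:unitary}, an oracle without measurements needs $\Omega(n^2/\log n)$ gates in every call.

The construction builds on several known ideas. Consuming a resource state is gate teleportation \cite{GC}, and the algebra behind it is that of Beaver's masking \cite{Beaver}. Huggins and McClean \cite{HM} study the savings from teleportation when the preparation is not charged. Kretschmer \cite{Kretschmer} observes that fast matrix multiplication gives $n$ parallel copies of a Clifford operation with $O(n^\omega)$ gates. The closest work is that of Huggins, Khattar, and Wiebe \cite{HKW}, who mass-produce resource states for sequential table lookups. They save almost a factor of two and ask whether more is possible, in general or in special situations. Teleportation from jointly prepared bilinear phase states over $\F_2$ also appears in recent work on unitary synthesis \cite{US}. Our numerical exponents rely on the rectangular matrix multiplication bounds \cite{Uz,ABZ,Li} that followed \cite{OpenAI}. Our contributions are the resulting size, depth, and space bounds for QUBO oracles, and the lower bounds that match them.

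\subsection*{Organization of the paper:} Section~\ref{sec:encoder} defines the cost model and constructs the oracle. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:search} applies the oracle to Grover Adaptive Search, and Section~\ref{sec:comparison} compares it with the oracle of \cite{Nagy}.

\section{Quantum Dictionaries with repeated calls}
\label{sec:encoder}

Logarithms are in base $2$, and $n\ge2$. For $y\in\Z$, let $\ket y_d$ be the $d$-qubit basis state representing $y$ modulo $2^d$. A quadratic function $f:\{0,1\}^n\to\Z$ can be written as $f(x)=f(0)+x^TQx$ with $Q$ an upper-triangular integer matrix. Its \emph{quantum dictionary encoder} is
\[
U_{f,d}\ket x\ket y_d=\ket x\ket{y+f(x)}_d .
\]
Since $X^{\otimes d}\ket y_d=\ket{-1-y}_d$, conjugation by $X^{\otimes d}$ turns any addition into the corresponding subtraction. In particular, it turns $U_{f,d}$ into $U_{f,d}^\dagger$.

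The \emph{marker oracle} with threshold $\theta\in\Z$ and angle $\beta$ multiplies $\ket x$ by $e^{i\beta}$ when $f(x)>\theta$. If $|\theta-f|<2^{d-1}$, it is obtained from two encoder calls, as in \cite{Nagy}: subtract $f(x)$ from $\ket\theta_d$, apply a phase gate to the sign bit, and add $f(x)$ back. The encoder does not depend on $\theta$ or $\beta$, so these may change between calls.

We now define the cost of repeated calls. An \emph{operation} is a unitary gate on at most three qubits or a measurement of one qubit in the computational basis. An \emph{adaptive circuit} is a sequence of layers of operations on disjoint qubits. Each layer is chosen by a classical \emph{controller} that knows the earlier outcomes.

A \emph{$T$-call implementation} of a unitary $U$ on $W$ qubits is an adaptive circuit divided into $T$ stages. Its $W$ qubits consist of a data register, on which $U$ acts, and ancillas that are initially zero. Before, between, and after the stages, a \emph{user} acts arbitrarily on the data register and on private qubits, without informing the controller. The \emph{error} is the largest trace distance, over all users, between the final state of the data and private qubits and the state obtained with $U$ in place of every stage. The implementation is \emph{exact} if the error is zero. Its \emph{size per call} and \emph{depth per call} are the worst-case total numbers of operations and of layers, divided by $T$. All preparation of ancillas is therefore counted.

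We use the following standard exact circuits. Addition modulo $2^w$ has size $O(w)$ and depth $O(\log w)$ with $O(w)$ clean ancillas \cite{DKRS}. Copying a bit to $r$ zero qubits has size $O(r)$ and depth $O(\log r)$. The Fourier transform on $w$ qubits has size $O(w^2)$ and depth $O(w)$.

\subsection{QUBO encoder by teleportation}

Let $q=2^p$ be the least power of two greater than $n^2$, so $p=O(\log n)$. Put $\zeta=e^{2\pi i/q}$ and $\Z_q=\Z/q\Z$. For $a\in\Z_q$, the operator $\cP(a)\ket y_p=\zeta^{ay}\ket y_p$ is a single layer of $p$ phase gates. For $A\in\{0,1\}^{n\times n}$, define the resource state
\[
\ket{\Gamma_A}=q^{-n}\sum_{u,v\in\Z_q^n}\zeta^{u^TAv}\ket u\ket v .
\]
Given $\ket x\ket z_p\ket{\Gamma_A}$, consider the following procedure.
\begin{enumerate}
\item Compute the $2n$ numbers $x_j$ and $zx_j$ into fresh $p$-qubit registers.
\item Subtract $x_j$ from $u_j$ and $zx_j$ from $v_j$, for all $j$.
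\item Measure the registers $u$ and $v$, and call the outcomes $s,t\in\Z_q^n$.
\item Apply $\cP(-(At)_j)$ to the register holding $x_j$, and $\cP(-(A^Ts)_j)$ to the register holding $zx_j$, for all $j$.
\item Undo step (1), and reset the measured qubits with $X$ gates.
\end{enumerate}

\begin{lemma}
\label{lem:teleport}
By consuming one copy of $\ket{\Gamma_A}$, the map $\ket x\ket y_p\mapsto\ket x\ket{y+x^TAx}_p$ can be applied exactly, with size $O(n\log n)$ and depth $O(\log n)$.
\end{lemma}

\begin{proof}
The outcome $(s,t)$ selects the term with $u=s+x$ and $v=t+zx$. Hence steps (2) and (3) multiply $\ket x\ket z_p$ by $q^{-n}\zeta^{E}$, where
\[
E=(s+x)^TA(t+zx)=s^TAt+(At)^Tx+(A^Ts)^T(zx)+z\,x^TAx .
\]
Step (4) cancels the two middle terms. The Kraus operator of the outcome $(s,t)$ is therefore the scalar $q^{-n}\zeta^{s^TAt}$ times the unitary
\[
\ket x\ket z_p\mapsto\zeta^{z\,x^TAx}\ket x\ket z_p .
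\]
With $\QFT\ket y_p=q^{-1/2}\sum_z\zeta^{yz}\ket z_p$, this unitary sends $\ket x\QFT\ket y_p$ to $\ket x\QFT\ket{y+x^TAx}_p$. Conjugating it by the Fourier transform, as in \cite{Draper}, gives the required map.

In step (1), we make $n$ copies of $z$ and $p$ copies of each $x_j$, and apply one layer of $np$ Toffoli gates. The subtractions in step (2) run in parallel. The total size is $O(np+p^2)$ and the depth is $O(\log n+p)$.
\end{proof}

To handle arbitrary coefficients, we expand $Q$ in binary digits:
\[
Q\equiv\sum_{a=0}^{d-1}2^aA_a\pmod{2^d},\qquad A_a\in\{0,1\}^{n\times n}.
\]

\begin{lemma}
\label{lem:online}
By consuming two copies of each $\ket{\Gamma_{A_a}}$, the encoder $U_{f,d}$ can be applied exactly, with $O(nd\log n)$ operations and qubits, and depth $O(\log n+\log d)$.
\end{lemma}

\begin{proof}
Make $d$ copies of $x$. Using Lemma~\ref{lem:teleport}, compute all $g_a=x^TA_ax$ in parallel into zero registers. As $0\le g_a\le n^2<q$, these registers hold the integers $g_a$ themselves.

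We must add $f(0)+\sum_a2^ag_a$ to $y$ modulo $2^d$. When $a$ ranges over one residue class modulo $p$, the numbers $2^ag_a$ occupy disjoint bit positions, so their sum is a concatenation. There are thus only $p+1$ numbers of $d$ bits to add. A carry-save step replaces three numbers by their bitwise XOR and twice their bitwise majority. It preserves the sum and has size $O(d)$ and constant depth. After $p-1$ such steps, add the two remaining numbers to $y$, and undo the steps. This has size $O(pd)$ and depth $O(p+\log d)$.

Finally, erase each $g_a$ by the subtracting version of Lemma~\ref{lem:teleport}, and erase the copies of $x$.
\end{proof}

\subsection{Using ancillas to reduce size and depth}

It remains to prepare the resource states cheaply. Define the continuous function
\[
\gamma(b)=\begin{cases}2-b,&0<b\le\frac12,\\[2pt]1+\frac1{4b},&b\ge\frac12.\end{cases}
\]
We use the following known result. Recall that the rank of a matrix multiplication tensor is symmetric in its three dimensions.

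\begin{theorem}[{\cite[Corollary 1.2]{Uz}; see also \cite{ABZ,Li}}]
\label{thm:mm}
For each fixed $b>0$, the product of a $k\times k$ matrix and a $k\times\lceil k^b\rceil$ matrix has tensor rank at most $k^{b+\gamma(b)+o(1)}$ over $\mathbb C$.
\end{theorem}

We need a reversible version that works modulo a power of two, uses little more space than its input, and has depth close to its size divided by its space.

\begin{lemma}
\label{lem:batch}
Fix $b,\delta>0$, and let $B=\lceil n^b\rceil$. For every $A\in\{0,1\}^{n\times n}$, the map $\ket V\ket0\mapsto\ket V\ket{AV}$, for $V\in\Z_q^{n\times B}$, has a unitary circuit with clean ancillas that uses
\[
O(n^{1+b+3\delta})\text{ qubits},\qquad O(n^{b+\gamma(b)+3\delta})\text{ gates},\qquad\text{depth }O(n^{\gamma(b)-1+3\delta}).
\]
The state $\ket{\Gamma_A}^{\otimes B}$ can be prepared exactly within the same bounds.
\end{lemma}

\begin{proof}
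\emph{The base identity.} There are integers $k,h,\rho$, depending only on $b$ and $\delta$, with
\begin{equation}
\label{eq:base}
2\le k^\delta,\qquad k^b\le h\le k^{b+\delta},\qquad kh\le\rho\le k^{b+\gamma(b)+\delta},
\end{equation}
such that the $k\times k$ by $k\times h$ product has a decomposition with $\rho$ terms over $\mathbb Q$. To see this, take a large $k_0$ and a complex decomposition with $\rho_0\le k_0^{b+\gamma(b)+\delta/2}$ terms from Theorem~\ref{thm:mm}. By the Nullstellensatz, one exists over a number field $K$. Its $j$th tensor power, expanded in a basis of $K$, gives a rational decomposition with at most $[K:\mathbb Q]^2\rho_0^j$ terms. Take $k=k_0^j$ and $h=\lceil k_0^b\rceil^j$ with $j$ large. The inequality $\rho\ge kh$ holds because the $kh$ outputs are linearly independent.

Clearing denominators, we get a positive integer $c$, integers $\kappa_{r,\mu\nu}$, and integer linear forms $\alpha_r,\beta_r$ with
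\begin{equation}
\label{eq:bilinear}
c\,(NV)_{\mu\nu}=\sum_{r=1}^{\rho}\kappa_{r,\mu\nu}\,\alpha_r(N)\,\beta_r(V)
\end{equation}
for all $k\times k$ matrices $N$ and $k\times h$ matrices $V$. The identity is bilinear, so it also holds for block matrices, and modulo any integer.

\emph{The modulus.} Let $\ell=\lceil\log n/\log k\rceil$, and pad $A$ and $V$ with zeros to sizes $k^\ell\times k^\ell$ and $k^\ell\times h^\ell$. Write $c^\ell=2^ec'$ with $c'$ odd. We compute with \emph{words} of $w=p+e=O(\log n)$ bits, regarding the entries of $V$ as integers in $[0,q)$. Let $A'=(c')^{-1}A$ modulo $2^w$. Then $c^\ell A'V\equiv2^eAV\pmod{2^w}$, so the top $p$ bits of the entries of $c^\ell A'V$ hold $AV$ modulo $q$, and the other bits are zero. A \emph{word operation} adds a constant multiple of one word to another. By shifting and adding, it takes $O(w^2)$ gates and $O(w)$ clean ancillas.

\emph{The recursion.} For a classical $k^j\times k^j$ matrix $N$, we build a circuit
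\[
C_j(N):\ket V\ket0\mapsto\ket V\ket{c^jNV},
\]
where $V$ is a $k^j\times h^j$ matrix of $s_j=(kh)^j$ words. The circuit $C_0(N)$ is one word operation. For $j\ge1$, split $N$ into $k\times k$ blocks and $V$ into $k\times h$ blocks. For each $r$, do the following:
\begin{enumerate}
\item compute $\beta_r(V)$ into a zero register;
\item apply $C_{j-1}(\alpha_r(N))$ to this register and another zero register;
\item add $\kappa_{r,\mu\nu}$ times the result to block $(\mu,\nu)$ of the output, for all $\mu,\nu$;
\item undo (2) and (1).
\end{enumerate}
This is correct by \eqref{eq:bilinear}. The matrices $\alpha_r(N)$ are classical and occupy no qubits. Outside the recursive calls, there are $O(s_j)$ word operations in $O(1)$ layers. The number $G_j$ of word operations thus satisfies $G_j\le2\rho G_{j-1}+O(s_j)$. Since $s_j\le\rho^j$, we get $G_\ell=O((2\rho)^\ell)$.

\emph{The schedule.} The $\rho$ recursive calls can run in parallel on separate registers, or in series on shared ones. The number of words $W_j$ and the number of layers $D_j$ satisfy
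\begin{align*}
\text{in parallel:}\quad&W_j\le\rho W_{j-1}+O(s_j),&&D_j\le2D_{j-1}+O(1),\\
\text{in series:}\quad&W_j\le W_{j-1}+O(s_j),&&D_j\le2\rho D_{j-1}+O(1).
\end{align*}
Let $j_0$ be the largest integer with $\rho^{j_0}\le s_\ell$, so $j_0\le\ell$. Work in parallel for $j\le j_0$ and in series for $j>j_0$. Then $W_{j_0}=O((j_0+1)\rho^{j_0})$ and $D_{j_0}=O(2^{j_0})$. Using $\rho^{j_0}>s_\ell/\rho$, we obtain
\[
W_\ell=O(\ell s_\ell),\qquad D_\ell=O\big((2\rho)^{\ell-j_0}2^{j_0}\big)=O\big((2\rho)^\ell/s_\ell\big).
\]
By \eqref{eq:base} and $n\le k^\ell<kn$, we have $n^{1+b}\le s_\ell=O(n^{1+b+\delta})$ and $(2\rho)^\ell=O(n^{b+\gamma(b)+2\delta})$. One more factor $n^\delta$ absorbs the powers of $\ell$ and $w$. This proves the first claim.

\emph{The resource states.} With Hadamard gates, prepare the uniform superposition of all pairs $Y,V\in\Z_q^{n\times B}$, and compute $AV$. For every entry $(j,r)$, apply the phase $\zeta^{Y_{jr}(AV)_{jr}}$ with at most $p^2$ controlled phase gates, treating all entries in parallel. Then uncompute $AV$. The total phase is $\prod_r\zeta^{Y_r^TAV_r}$, where $Y_r$ and $V_r$ are the $r$th columns. The resulting state is $\ket{\Gamma_A}^{\otimes B}$.
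\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Fix $b,\eta>0$, and let $\Lambda=n^{1+b}$. For every quadratic $f:\{0,1\}^n\to\Z$, every $d\ge1$, and every integer $T\ge n^b$, the encoder $U_{f,d}$ has an exact $T$-call implementation on $O(\Lambda d)$ qubits with
\[
\text{size per call }O\big(n^{\gamma(b)+\eta}d\big)
\quad\text{and}\quad
\text{depth per call }O\Big(\frac{n^{\gamma(b)+\eta}}{\Lambda}+\log n+\log d\Big).
\]
The constants depend only on $b$ and $\eta$, and $T$ need not be known in advance. The same bounds hold for any sequence of marker oracles whose thresholds satisfy $|\theta-f|<2^{d-1}$.
\end{theorem}

\begin{proof}
By continuity of $\gamma$, choose $0<b'<b$ and $\delta>0$ with
\[
b'+3\delta\le b,\qquad\gamma(b')+(b-b')+3\delta\le\gamma(b)+\eta .
\]
Let $B=\lceil n^{b'}\rceil\le T$. Serve each call by Lemma~\ref{lem:online}. Whenever a resource state is needed and none is left, apply Lemma~\ref{lem:batch} with $b'$ to prepare $B$ copies of each $\ket{\Gamma_{A_a}}$, treating the $d$ digits in parallel. All qubits return to zero after use, so $O(n^{1+b'+3\delta}d+nd\log n)=O(\Lambda d)$ qubits suffice.

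There are $\lceil2T/B\rceil\le3T/B$ rounds of preparation. Per call, they contribute size $O(n^{\gamma(b')+3\delta}d)$ and depth $O(n^{\gamma(b')-1-b'+3\delta})$. Both are within the claimed bounds by the choice of $b'$ and $\delta$. So are the costs in Lemma~\ref{lem:online}, because $\gamma(b)>1$. A marker call consists of two encoder calls and $O(d)$ further gates in $O(1)$ layers.
\end{proof}

For $b\le1/2$ we have $n^{\gamma(b)}=n^3/\Lambda$. For $b>1/2$ we have $\gamma(b)<1+b$, so a small $\eta$ gives depth $O(\log n+\log d)$ per call, including the Fourier transforms.

\begin{remark}
\label{rem:classical}
Once the circuit is compiled, the controller only computes the vectors $A_at$ and $A_a^Ts$ modulo $q$. This takes $O((m+n)d\log n)$ classical bit operations per call, and carry-save trees do it in depth $O(\log n)$. The depth bound therefore remains valid if classical depth is counted as well.
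\end{remark}

\begin{remark}
Besides Clifford and Toffoli gates, the encoder uses only phase gates and controlled phase gates with phases $\zeta^a$. Adding $a$ to a register in the state $q^{-1/2}\sum_z\zeta^{-z}\ket z_p$ produces this phase and preserves the state \cite{KSV}. Given one such register, the size bound thus holds with Clifford and Toffoli gates alone, and no rotation has to be synthesized in any encoder call.
\end{remark}

\begin{remark}
A polynomial of fixed degree at most $2r$ is a quadratic function of the $O(n^r)$ monomials of degree at most $r$, which can be computed and erased with $O(n^r)$ gates. Theorem~\ref{thm:main} with large $b$ gives its encoder with size $O(n^{r+\eta}d)$ per call, using polynomially many qubits and calls. Evaluation term by term takes order $n^{2r}d$ gates.
\end{remark}

\section{Lower bounds for QUBO oracles}
\label{sec:lower}

We prove the lower bounds for markers of unweighted maximum cut problems with one fixed threshold. The proofs apply equally to the encoders of these problems, for $d\ge2\log n+1$, since a user can simulate a marker call with two encoder calls.

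\subsection{The hard instances}

Let $n$ be large and $k=\lfloor(n-1)/5\rfloor$. A matrix $M\in\{0,1\}^{k\times k}$ defines a bipartite graph with cut function
\[
\cut_M(u,v)=\sum_{i,j}M_{ij}(u_i+v_j-2u_iv_j),\qquad u,v\in\{0,1\}^k .
\]
Let $G_M$ be the disjoint union of this graph, $K_{k,k}$, $K_{1,k}$, and enough isolated vertices to have $n$ in total. Let $S_M$ be the marker that negates $\ket x$ when $x$ cuts more than $k^2$ edges of $G_M$. Note that $S_M\ket0=\ket0$. Define
\[
\ket{\phi_M}=2^{-k}\sum_{u,v\in\{0,1\}^k}(-1)^{u^TMv}\ket u\ket v .
\]

\begin{lemma}
\label{lem:reduction}
There is a unitary circuit, independent of $M$, that prepares $\ket{\phi_M}$ exactly with $L_0=O(\log k)$ calls to $S_M$.
\end{lemma}

\begin{proof}
To control $S_M$, copy the argument into a zero register conditionally on the control, apply $S_M$ there, and erase the copy. With Hadamard gates on the control, one call then computes the bit that says whether a string is marked.

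Every integer $r\in[0,k^2]$ is $ik+j$ with $0\le i,j\le k$. Selecting $i$ vertices on one side of $K_{k,k}$ and $j$ leaves of $K_{1,k}$ cuts exactly $r$ of their edges. Taking $r=k^2-a$, one call decides whether $\cut_M(u,v)>a$, for any $a\in[0,k^2]$ held in a register. Reversible binary search thus computes $\cut_M(u,v)$ with $O(\log k)$ calls. Finally,
\[
2u^TMv=\cut_M(u,0)+\cut_M(0,v)-\cut_M(u,v).
\]
So we can compute $u^TMv$ on the uniform superposition, apply its parity as a sign, and uncompute.
\end{proof}

The next lemma says that one state cannot resemble many copies of $\ket{\phi_M}$ for too many $M$.

\begin{lemma}
\label{lem:packing}
Let $w,t$ be positive integers with $t\ge4(w+1)/k$, and put $\ket{\Phi_M}=\ket{\phi_M}^{\otimes t}$. For any density operator $\sigma$, at most $2^{w+1+k^2/2}$ matrices $M$ satisfy $\bra{\Phi_M}\sigma\ket{\Phi_M}\ge2^{-w}$.
\end{lemma}

\begin{proof}
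Ranks are over $\F_2$. Summing over $u$ gives $\braket{\phi_M|\phi_{M'}}=2^{-\rank(M-M')}$. Among the matrices in question, choose a maximal family $M_1,\dots,M_J$ whose pairwise differences have rank greater than $k/4$. The Gram matrix of the states $\ket{\Phi_{M_j}}$ has off-diagonal entries at most $2^{-tk/4}\le2^{-w-1}$. Hence
\[
J2^{-w}\le\Big\|\sum_j\ket{\Phi_{M_j}}\bra{\Phi_{M_j}}\Big\|\le1+J2^{-w-1},
\]
and $J\le2^{w+1}$. By maximality, each matrix in question differs from some $M_j$ by a matrix of rank at most $k/4$. Such a difference is a product of a $k\times\lfloor k/4\rfloor$ and a $\lfloor k/4\rfloor\times k$ matrix, so there are at most $2^{k^2/2}$ possibilities for it.
\end{proof}

Below we set $g=\lfloor c_0k^2/\log k\rfloor$, where $c_0>0$ is a sufficiently small absolute constant. The three-qubit unitaries have a $\xi$-net of size $\xi^{-O(1)}$ in operator norm, for $\xi\le1/2$. \emph{Rounding to precision $\xi$} replaces every gate by a nearest element of a fixed such net. A state \emph{passes} if the projective test for $\ket{\Phi_M}$ accepts it.

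\subsection{The tradeoff between size and ancillas}

We divide the calls into windows and replace the memory at the start of a window by the maximally mixed state. This device comes from work on quantum advice and time--space tradeoffs \cite{Aaronson,KSW}. The controller may have unlimited classical memory and computing power.

\begin{theorem}
\label{thm:tradeoff}
There are constants $c,C>0$ with the following property. For all large $n$, all $n\le W\le n^2/200$, and all $T\ge C(W/n)\log n$, there is an $M$ such that every $T$-call implementation of $S_M$ on $W$ qubits with error at most $1/2$ has
\[
\text{size per call at least }\frac{c\,n^3}{W\log^2n}
\quad\text{and}\quad
\text{depth per call at least }\frac{c\,n^3}{W^2\log^2n}.
\]
\end{theorem}

\begin{proof}
A layer has at most $W$ operations, so it is enough to bound the size. Choose one implementation for each $M$. We show that one of them satisfies the bound.

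For large $n$ we have $W\le k^2/4$. Let $t=\lceil4(W+3)/k\rceil$ and $L=tL_0$. Then $L=O((W/n)\log n)$, so $L\le g$, and $L\le T$ if $C$ is large. Divide the calls into $\lfloor T/L\rfloor$ windows of length $L$ and a remainder. In each window, the user runs the circuit of Lemma~\ref{lem:reduction} $t$ times on fresh private qubits, swapping them into the data register for each call. The output is not touched afterwards. This user is independent of $M$, and the output of each window passes with probability at least $1/2$.

Fix a window. Call $M$ \emph{cheap} if the expected number of operations in the window is at most $g/8$. By Markov's inequality, for cheap $M$ the event
\[
\mathcal E=\{\text{the window has at most $g$ operations, and its output passes}\}
\]
has probability at least $3/8$. Abort the window if it attempts more than $g$ operations, and round its gates to precision $1/(8g)$. If outcomes are recorded coherently, this changes each of at most $g$ controlled steps by at most $1/(8g)$ in norm. So $\mathcal E$ still has probability at least $1/4$.

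Fix the outcomes preceding the window and the random choices of the controller so that the conditional probability of $\mathcal E$ is at least $1/4$. The conditional state of the $W$ qubits at the start of the window is at most the identity, as an operator. If we replace it by the maximally mixed state, $\mathcal E$ therefore has probability at least $2^{-W-2}$.

A \emph{transcript} $\tau$ of a completed window lists, in order, the rounded operations, their qubits and outcomes, and the ends of the $L$ stages. Let $\sigma_\tau$ be the output state conditioned on $\tau$, when the window starts from the maximally mixed state. The transcript determines the Kraus operator of the whole window, so $\sigma_\tau$ depends only on $\tau$ and not on $M$. We have shown that
\[
\sum_\tau\Pr(\tau)\bra{\Phi_M}\sigma_\tau\ket{\Phi_M}\ge2^{-W-2}.
\]
Thus every cheap $M$ has a transcript with $\bra{\Phi_M}\sigma_\tau\ket{\Phi_M}\ge2^{-W-2}$.

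A transcript has at most $g+L\le2g$ symbols from an alphabet of size $k^{O(1)}$. For small $c_0$, there are at most $2^{k^2/8}$ transcripts. By Lemma~\ref{lem:packing} with $w=W+2$, the number of cheap matrices is at most
\[
2^{k^2/8}\,2^{W+3+k^2/2}\le2^{7k^2/8+3}\le\tfrac12\,2^{k^2}.
\]
For uniformly random $M$, the expected number of operations in each window is hence at least $g/16$. Summing over windows, some $M$ has expected total size at least $\lfloor T/L\rfloor g/16\ge Tg/(32L)$. Since $g/L=\Omega(n^3/(W\log^2n))$, the theorem follows.
\end{proof}

\begin{remark}
\label{rem:linear}
With any number of qubits, an exact encoder needs size at least $n/3$ per call when $f$ modulo $2^d$ depends on every variable. Indeed, supply half of a maximally entangled state. The output must be the same pure state for all outcomes, and no variable qubit retains its original Bell pair in that state. So every variable qubit is acted on in every stage. Thus the limit $\gamma(b)\to1$ is optimal too.
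\end{remark}

\subsection{Oracles without measurements}

The following theorem is a form of the no-programming principle \cite{NC}. Its proof reuses the program state, an idea of Yang, Renner, and Chiribella \cite{YRC}.

\begin{theorem}
\label{thm:unitary}
For all large $n$ there is an $M$ such that, in every exact implementation of $S_M$ without measurements, each stage has $\Omega(n^2/\log n)$ gates. This holds for any number of qubits and calls.
\end{theorem}

\begin{proof}
Suppose that, for every $M$, some such implementation has a stage $V$ with at most $g$ gates. Then $V$ acts on the data register and on at most $3g$ ancillas, which we pad to exactly $3g$. Supply $\ket0$ to all earlier stages. Let $\ket\pi$ be an eigenvector, with nonzero eigenvalue, of the resulting state of these ancillas. For each pure input $\ket\psi$, the output of $V$ on the data register is pure, so
\[
V\ket\psi\ket\pi=(S_M\ket\psi)\ket{\pi'} .
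\]
By linearity, $\ket{\pi'}$ is independent of $\psi$. Since $S_M\ket0=\ket0$, we have $V^\dagger\ket0\ket{\pi'}=\ket0\ket\pi$. Applying $V^\dagger$ with a spare zero register therefore restores $\ket\pi$ after each call.

Let $t=\lceil4(3g+2)/k\rceil$ and $L=tL_0$. By Lemma~\ref{lem:reduction}, one copy of $\ket\pi$ and $2L$ uses of $V$ or $V^\dagger$ prepare $\ket{\Phi_M}$. After rounding $V$ to precision $1/(4gL)$, the output passes with probability at least $1/2$. After also replacing $\ket\pi$ by the maximally mixed state, it passes with probability at least $2^{-3g-1}$. The output now depends only on the rounded circuit, for which there are $k^{O(g)}\le2^{k^2/8}$ possibilities. Lemma~\ref{lem:packing} with $w=3g+1$ gives
\[
2^{k^2}\le2^{k^2/8+3g+2+k^2/2},
\]
which is false for large $k$.
\end{proof}

\begin{remark}
Suppose that the controller is a Boolean circuit that switches the gates of a fixed layout on and off. Deferring the measurements then gives an implementation without measurements, whose size is proportional to the number of quantum and classical gates together. By Theorem~\ref{thm:unitary}, such an exact oracle cannot combine our quantum gate count with $o(n^2/\log n)$ classical gates per call. Compare Remark~\ref{rem:classical}.
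\end{remark}

\section{Grover Adaptive Search for QUBO}
\label{sec:search}

Our oracle is exact and allows any angles and thresholds. It can therefore be used in the Fixed-point Grover Adaptive Search of \cite{Nagy} without changing the distribution of the output. The performance guarantee given there is heuristic. For a rigorous total cost, we use the method of D\"urr and H\o yer \cite{DH}, which also underlies \cite{GWG}. Its query bound is known (see also \cite{AGGW}), and we include the short argument.

Assume that $\max f-\min f<2^{d-1}$. For $\epsilon\in(0,1)$, let $\cF_{f,\epsilon}$ be the set of $x$ such that at most $\epsilon2^n$ configurations have a value greater than $f(x)$. If an unknown fraction $\lambda>0$ of the configurations is marked, the algorithm of \cite{BBHT} returns a uniformly random marked one after $O(\lambda^{-1/2})$ expected Grover iterations and restarts. The adaptive search begins with a uniformly random $x$, and repeatedly replaces $x$ by the result of this algorithm with threshold $f(x)$.

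\begin{theorem}
\label{thm:search}
Fix $b,\eta>0$. On $O(n^{1+b}d)$ qubits, the adaptive search reaches $\cF_{f,\epsilon}$ after an expected number
\[
O\big(n^{\gamma(b)+\eta}d\,(\epsilon^{-1/2}+n^b)\big)
\]
of quantum operations. If $b>1/2$, the expected depth is $O((\log n+\log d)(\epsilon^{-1/2}+n^b))$.
\end{theorem}

\begin{proof}
Let $v_1<\dots<v_J$ be the values of $f$ outside $\cF_{f,\epsilon}$. Let $\lambda_j>\epsilon$ be the fraction of configurations with $f>v_j$, and put $\lambda_0=1$. The first configuration of the search with value at least $v_j$ is uniform among all such configurations. Hence $v_j$ is used as a threshold with probability $(\lambda_{j-1}-\lambda_j)/\lambda_{j-1}$. The expected number of iterations and restarts is at most a constant times
\[
\sum_{j=1}^J\frac{\lambda_{j-1}-\lambda_j}{\lambda_{j-1}\sqrt{\lambda_j}}
\le2\sum_{j=1}^J\Big(\frac1{\sqrt{\lambda_j}}-\frac1{\sqrt{\lambda_{j-1}}}\Big)<\frac2{\sqrt\epsilon}.
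\]
With $O(n)$ ancillas, the diffusion operator has size $O(n)$ and depth $O(\log n)$. Now apply Theorem~\ref{thm:main}, decreasing $\eta$ if necessary. A run with fewer than $n^b$ calls costs no more than one with $\lceil n^b\rceil$ calls.
\end{proof}

\begin{remark}
A smaller saving needs no feed-forward inside the oracle. Following the use of mass production for amplitude amplification in \cite{HKW}, let $B=\lceil n^b\rceil\le1/\epsilon$, and run the search on $F(x_1,\dots,x_B)=\max_rf(x_r)$. Lemma~\ref{lem:batch} computes all the vectors $A_ax_r$ together, which gives a unitary marker for $F$ with $O(Bn^{\gamma(b)+\eta}d)$ gates. If a tuple has no entry in $\cF_{f,\epsilon}$, then the fraction of better tuples exceeds $1-(1-\epsilon)^B\ge\epsilon B/2$. By the argument above, $O((\epsilon B)^{-1/2})$ expected calls suffice. For $b=1/\sqrt2$, the expected gate count is $O(n^{1+1/\sqrt2+\eta}d/\sqrt\epsilon)$, which is $O(n^{1.71}d/\sqrt\epsilon)$ for small $\eta$.
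\end{remark}

\section{Comparison to the oracle of Nagy et al.}
\label{sec:comparison}

Table~\ref{table} compares the costs per call for dense problems with $d=O(\log n)$, such as maximum cuts. The lower bounds come from Theorem~\ref{thm:tradeoff} and Remark~\ref{rem:linear}. Our sizes count Clifford and non-Clifford gates together, whereas the oracle of \cite{Nagy} has order $md$ rotations alone.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|cc|cc|cc|}
\hline
&\multicolumn{2}{c|}{Nagy et al.}&\multicolumn{2}{c|}{Theorem~\ref{thm:main}}&\multicolumn{2}{c|}{lower bound}\\
&size&depth&size&depth&size&depth\\
\hline
$0<b\le\frac12$&$2$&$1-b$&$2-b$&$1-2b$&$2-b$&$1-2b$\\
$\frac12<b\le1$&$2$&$1-b$&$1+\frac1{4b}$&$0$&$2-b$&$0$\\
$b>1$&$2$&$0$&$1+\frac1{4b}$&$0$&$1$&$0$\\
\hline
\end{tabular}
\medskip
\caption{Exponents of $n$ in the cost per call on $O(n^{1+b}d)$ qubits, up to an arbitrarily small $\eta$.}
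\label{table}
\end{table}

The bounds of Theorem~\ref{thm:main} do not depend on $m$. For any fixed $\mu>0$ and $m\ge n^{1+\mu}$, a large enough $b$ thus gives a polynomial improvement on the size $md$, for every $d$.

The oracle of \cite{Nagy} keeps some advantages. It is unitary, it needs no repeated calls, and it is suited to very sparse problems and to limited connectivity, while we allow gates between any qubits. For $\Lambda=m$, its rotations outside the Fourier transforms form a single layer. Finally, our constants inherit those of fast matrix multiplication, so our improvement is asymptotic.

\section{Conclusion}

Over a long sequence of calls, a QUBO oracle needs only nearly linearly many quantum gates per call, even though the problem has quadratically many coefficients. For maximum cuts, we determined the exponent of the amortized depth for every number of qubits $n^{1+b}$, and that of the amortized size for $b\le1/2$.

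Two questions remain open. The first is the optimal size for $b>1/2$. Our proof converts any improvement of Theorem~\ref{thm:mm} into a better oracle, and $\omega=2$ would close the gap. The second is whether a single call can be made with $n^{2-\Omega(1)}$ non-Clifford gates, when Clifford gates are not counted.

\end{document}
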